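\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,float}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\setlist[enumerate,1]{label=(\roman*)}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\begin{document}

\title{The Boosted DC Algorithm with linear constraints:\\
a short convergence proof without error bounds}
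\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arag\'on Artacho, Campoy and Vuong extended the Boosted Difference of Convex
functions Algorithm (BDCA) to problems with linear constraints. Under a Slater
condition, they showed that its cluster points are Karush--Kuhn--Tucker points
and that, for a possibly indefinite quadratic objective, the whole sequence
converges geometrically. We give short, self-contained proofs of both theorems.
The earlier proof of geometric convergence rests on the Luo--Tseng error bound
and on the structure of the connected components of the set of stationary
points. We replace both by one identity of linear algebra, applied to the
iterates that share an active set. The proof does not presuppose that the
iterates are bounded, and it gives an explicit rate. The Slater condition is not
needed in either theorem.
\end{abstract}

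\section{Introduction}\label{sec:intro}
This paper concerns the DC (difference of convex functions) program
\begin{equation}\label{eq:P}\tag{$\mathcal{P}$}
\left\{\begin{array}{ll}
\displaystyle\min_{x\in\RR^n}& \phi(x):=g(x)-h(x)\\[1ex]
\text{s.t.}&\ip{a_i,x}\leq b_i,\quad i=1,\ldots,p.
\end{array}\right.
\end{equation}
Its data are vectors $a_i\in\RR^n$, scalars $b_i\in\RR$, and proper closed convex
functions $g,h:\RR^n\to\RR\cup\{+\infty\}$, of which $g$ is smooth. We write
$\Fc$ for the feasible set. We put $\phi(x)=+\infty$ whenever $g(x)=+\infty$,
and $\phi(x)=-\infty$ whenever $g(x)<h(x)=+\infty$.

The DC Algorithm (DCA) \cite{TT97} repeatedly linearizes $h$ and solves the
resulting convex problem. The \emph{Boosted DC Algorithm} (BDCA)
\cite{AFV18,AV20} adds a line search beyond the point that DCA computes.
Arag\'on Artacho, Campoy and Vuong \cite{ACV} adapted BDCA to \eqref{eq:P} and
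proved two theorems, both assuming that $\Fc$ has a Slater point. The first
\cite[Theorem~3.1]{ACV} identifies cluster points as Karush--Kuhn--Tucker (KKT)
points. The second and harder one \cite[Theorem~4.1]{ACV} says that if $\phi$ is
quadratic and the problem has a solution, then the iterates converge
geometrically to a KKT point. The objective may be indefinite and its sublevel
sets in $\Fc$ may be unbounded, so even the existence of a cluster point is part
of the conclusion.

We know of two approaches to results of the second kind. One goes back to Luo and
Tseng \cite{LT92}. It combines a local error bound for the distance to the KKT
set with a lemma stating that the connected components of this set are finite in
number, lie at positive distance from each other, and each carry a single value
of $\phi$. This is the route of Tuan \cite{Tuan15} for DCA, and of \cite{ACV}.
The error bound also underlies the analysis of a proximal DC scheme by Cuong, Lim
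and Yen \cite{CLY18}, and both tools appear in the recent continuous-time study
\cite{Thieu26}. The other approach uses the \L{}ojasiewicz inequality with
exponent $\frac12$ for a quadratic function on a polyhedron
\cite{FNQ06,LHP18,LP18}. That inequality is local, so it gives the rate only once
a cluster point is known to exist; see \cite[Remark~3.4]{ACV}.

Our aim is to prove the theorems of \cite{ACV} in full without any of these
results. We sort the DCA points by their active sets. The points of one class lie
in an affine subspace, on which the gradient of the restriction of $\phi$ is an
affine map. If the class is infinite, this gradient tends to zero along it. Since
the range of a matrix is closed, one can then complete the square, and the gap to
the limiting objective value is \emph{exactly} a quadratic form in that gradient.
The linear rate follows at once.

Working on one face at a time is an established way of proving local
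\L{}ojasiewicz inequalities. It is an instance of the projection formula of
Bolte, Daniilidis, Lewis and Shiota \cite{BDLS07}, and it is used for quadratic
and piecewise quadratic functions on the sphere by Pan, Wu and Bi \cite{PWB19}
and by Chen, Pan and Qi \cite[Proposition~3.1 and Lemma~3.2]{CPQ26}. Our
contribution is the observation that, when this reduction is applied to the
sequence itself, it needs neither a reference point nor compactness. It therefore
yields the boundedness of the iterates along with the rate.

Section~\ref{sec:pre} lists the assumptions and the three textbook facts that we
use. Section~\ref{sec:BDCA} recalls the algorithm and proves the first theorem.
The main argument, which proves the second theorem, is in
Section~\ref{sec:linear}. Section~\ref{sec:concl} contains some final comments.

\section{Preliminaries}\label{sec:pre}
For a proper closed convex function $f:\RR^n\to\RR\cup\{+\infty\}$, the symbols
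$\dom f$, $\partial f$ and $f^*$ denote its domain, subdifferential and
conjugate. We call $f$ \emph{$\rho$-strongly convex} if
$f-\frac\rho2\|\cdot\|^2$ is convex. The \emph{active set} at $x\in\Fc$ is
$I(x):=\{i:\ip{a_i,x}=b_i\}$. We let $G$ be the function that equals $g$ on $\Fc$
and $+\infty$ elsewhere.

We keep the first two assumptions of \cite{ACV} and drop the third, which is the
Slater condition.

\begin{assumption}\label{as:1}
For some $\rho>0$, the functions $g$ and $h$ are $\rho$-strongly convex.
\end{assumption}

\begin{assumption}\label{as:2}
The set $\partial h(x)$ is nonempty for each $x\in\dom h$, the function $g$ is of
class $C^1$ on an open neighborhood of $\dom h$, and $\inf_{\Fc}\phi>-\infty$.
\end{assumption}

\begin{remark}\label{rem:dom}
Assumption~\ref{as:2} gives $\dom h\subseteq\dom g$ and excludes the value
$\phi=-\infty$ on $\Fc$. Hence
$$\Fc\cap\dom h=\Fc\cap\dom g=\{x\in\Fc:\phi(x)<+\infty\}.$$
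Starting points are taken in this set. This is implicit in \cite{ACV}, since the
algorithm begins by choosing a subgradient of $h$.
\end{remark}

A point $\overline x\in\Fc$ is a \emph{KKT point} of \eqref{eq:P} if
$$\nabla g(\overline x)+\sum_{i\in I(\overline x)}\mu_ia_i\in\partial h(\overline x)
\quad\text{for some }\mu_i\geq0.$$
A point $\overline u$ is a \emph{critical point} of the dual problem
\begin{equation}\label{eq:D}\tag{$\mathcal{D}$}
\inf_{u\in\RR^n}\;h^*(u)-G^*(u)
\end{equation}
if $\partial h^*(\overline u)\cap\partial G^*(\overline u)\neq\emptyset$.

The following standard facts, in which $f$ is proper, closed and convex, are the
only results that our proofs quote.
\begin{enumerate}[label=(F\arabic*)]
\item The graph of $\partial f$ is closed, and $u\in\partial f(x)$ if and only if
$x\in\partial f^*(u)$ \cite[Theorems~24.4 and~23.5]{Roc}.

\item If $f$ is $\rho$-strongly convex with $\rho>0$, then $f-\ip{u,\cdot}$ has
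exactly one minimizer for every $u\in\RR^n$. Moreover,
$$f(z)\geq f(x)+\ip{u,z-x}+\tfrac\rho2\|z-x\|^2
\quad\text{for all }z\in\RR^n,\ u\in\partial f(x),$$
which is the subgradient inequality for $f-\frac\rho2\|\cdot\|^2$.

\item If $g$ is differentiable at $x\in\Fc$, then
$$\partial G(x)=\nabla g(x)+\cone\{a_i:i\in I(x)\},$$
where $\cone$ denotes the set of nonnegative linear combinations. This is the sum
rule combined with Farkas' lemma \cite[Theorem~23.8 and Corollary~22.3.1]{Roc}.
As the constraints are affine, it requires no constraint qualification.
\end{enumerate}

\section{The algorithm and its convergence}\label{sec:BDCA}
Algorithm~\ref{alg} restates the method of \cite{ACV}. It reduces to DCA when all
trial step-sizes are zero.

\begin{algorithm}[H]
\caption{BDCA for \eqref{eq:P}}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\Fc\cap\dom h$, $\alpha>0$ and $\beta\in{]0,1[}$.
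\For{$k=0,1,2,\ldots$}
\State pick $u_k\in\partial h(x_k)$ and let $y_k$ minimize $g-\ip{u_k,\cdot}$
over $\Fc$;
\State $d_k\gets y_k-x_k$; if $d_k=0$, \textbf{return} $x_k$;
\If{$I(y_k)\subseteq I(x_k)$}
\State pick any trial step-size $\lambda_k\geq0$ with $y_k+\lambda_kd_k\in\Fc$;
\While{$\phi(y_k+\lambda_kd_k)>\phi(y_k)-\alpha\lambda_k^2\|d_k\|^2$}
\State $\lambda_k\gets\beta\lambda_k$;
\EndWhile
\Else
\State $\lambda_k\gets0$;
\EndIf
\State $x_{k+1}\gets y_k+\lambda_kd_k$;
\EndFor
\end{algorithmic}
\end{algorithm}

Since $y_k$ minimizes $G-\ip{u_k,\cdot}$, Line~2 can be summarized as
\begin{equation}\label{eq:incl}
u_k\in\partial h(x_k)\cap\partial G(y_k).
\end{equation}
We work directly with this inclusion, as in the classical analysis of DCA by Pham
Dinh and Le Thi \cite{TT97}. In this way no Lagrange multipliers have to be
bounded, which is what the Slater condition is used for in \cite{ACV}. The next
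lemma interprets \eqref{eq:incl} when the two points coincide.

\begin{lemma}\label{lem:kkt}
Under Assumption~\ref{as:2}, if
$\overline u\in\partial h(\overline x)\cap\partial G(\overline x)$, then
$\overline x$ is a KKT point of \eqref{eq:P} and $\overline u$ is a critical point
of \eqref{eq:D}.
\end{lemma}
\begin{proof}
We have $\overline x\in\Fc\cap\dom h$, so $g$ is differentiable at $\overline x$
and (F3) gives the first claim. By (F1),
$\overline x\in\partial h^*(\overline u)\cap\partial G^*(\overline u)$, which gives
the second.
\end{proof}

The following descent estimates are known \cite{AFV18,AV20,ACV}. We prove them so
that the argument is complete.

\begin{proposition}\label{prop:descent}
Under Assumptions~\ref{as:1} and~\ref{as:2}, Algorithm~\ref{alg} is well defined,
every line search is finite, and $x_k,y_k\in\Fc\cap\dom h$. At each iteration
with $d_k\neq0$,
\begin{gather}
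\phi(x_{k+1})+\alpha\lambda_k^2\|d_k\|^2\leq\phi(y_k)\leq\phi(x_k)-\rho\|d_k\|^2,
\label{eq:descent}\\
\|x_{k+1}-x_k\|^2\leq M\bigl(\phi(x_k)-\phi(x_{k+1})\bigr),
\quad\text{where }M:=\tfrac1\rho+\tfrac1\alpha.\label{eq:step}
\end{gather}
\end{proposition}
\begin{proof}
Suppose inductively that $x_k\in\Fc\cap\dom h$. Then $u_k$ exists by
Assumption~\ref{as:2}, $y_k$ exists by (F2), and $y_k\in\Fc\cap\dom h$ by
Remark~\ref{rem:dom}. From \eqref{eq:incl} and (F2),
\begin{align}
g(x_k)-g(y_k)&\geq-\ip{u_k,d_k}+\tfrac\rho2\|d_k\|^2,\nonumber\\
h(y_k)-h(x_k)&\geq\ip{u_k,d_k}+\tfrac\rho2\|d_k\|^2.\label{eq:h}
\end{align}
Their sum is the second inequality in \eqref{eq:descent}.

Assume that $d_k\neq0$ and $I(y_k)\subseteq I(x_k)$. Then $\ip{a_i,d_k}=0$ for all
$i\in I(y_k)$. Thus $y_k+\lambda d_k\in\Fc$ for small $\lambda>0$, and
$\ip{\nabla g(y_k),d_k}=\ip{u_k,d_k}$ by \eqref{eq:incl} and (F3). Convexity gives
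$h(y_k+\lambda d_k)-h(y_k)\geq\lambda\bigl(h(y_k)-h(x_k)\bigr)$, so \eqref{eq:h}
yields
$$\phi(y_k+\lambda d_k)-\phi(y_k)\leq-\tfrac\rho2\lambda\|d_k\|^2+o(\lambda)
\quad\text{as }\lambda\downarrow0.$$
Hence the line search stops, and it preserves feasibility because $\Fc$ is convex.
Its exit test is the first inequality in \eqref{eq:descent}, which is trivial when
the search is skipped. In both cases $x_{k+1}\in\Fc\cap\dom h$ by
Remark~\ref{rem:dom}.

Finally, $x_{k+1}-x_k=(1+\lambda_k)d_k$, and
$(1+\lambda_k)^2\leq M(\rho+\alpha\lambda_k^2)$ by the Cauchy--Schwarz inequality.
So \eqref{eq:descent} implies \eqref{eq:step}.
\end{proof}

We can now prove \cite[Theorem~3.1]{ACV}, without the Slater condition and without
the upper bound on $\lambda_k$ assumed in its last assertion.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. If Algorithm~\ref{alg} stops, its
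output is a KKT point of \eqref{eq:P}. Otherwise:
\begin{enumerate}
\item The values $\phi(x_k)$ decrease to a finite limit $\bar\phi$.
\item If $(\overline x,\overline u)$ is a cluster point of $\{(x_k,u_k)\}$, then
$\overline x$ is a KKT point of \eqref{eq:P} and $\overline u$ is a critical point
of \eqref{eq:D}. In particular, if $\{x_k\}$ and $\{u_k\}$ are bounded, these
conclusions hold for every cluster point $\overline x$ of $\{x_k\}$ and every
cluster point $\overline u$ of $\{u_k\}$.
\item The series $\sum_k\|d_k\|^2$ and $\sum_k\|x_{k+1}-x_k\|^2$ converge.
\end{enumerate}
\end{theorem}
\begin{proof}
If $d_k=0$, apply Lemma~\ref{lem:kkt} to \eqref{eq:incl}. Otherwise, (i) follows
from \eqref{eq:descent} and $\inf_\Fc\phi>-\infty$, and (iii) follows by summing
\eqref{eq:descent} and \eqref{eq:step} over $k$. In particular, $y_k-x_k\to0$.
Passing to the limit in \eqref{eq:incl} along a subsequence with
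$(x_k,u_k)\to(\overline x,\overline u)$, we obtain
$\overline u\in\partial h(\overline x)\cap\partial G(\overline x)$ from (F1), and
Lemma~\ref{lem:kkt} applies again. If both sequences are bounded, a subsequence
along which one of them converges can be refined so that the other converges too.
This proves (ii).
\end{proof}

\section{Linear convergence in the quadratic case}\label{sec:linear}
We turn to the problem
\begin{equation}\label{eq:PQ}\tag{$\mathcal{P}_Q$}
\left\{\begin{array}{ll}
\displaystyle\min_{x\in\RR^n}&\phi(x):=\frac12\ip{Qx,x}+\ip{q,x}\\[1ex]
\text{s.t.}&\ip{a_i,x}\leq b_i,\quad i=1,\ldots,p,
\end{array}\right.
\end{equation}
with $q\in\RR^n$ and an arbitrary symmetric matrix $Q$. In \cite{ACV}, BDCA is
applied to the decomposition
\begin{equation}\label{eq:split}
g(x)=\tfrac\sigma2\|x\|^2+\ip{q,x},\qquad h(x)=\tfrac12\ip{(\sigma\Id-Q)x,x},
\end{equation}
where $\sigma>\max\{0,\lambda_{\max}(Q)\}$. We use only two of its properties:
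Assumption~\ref{as:1} holds, with $\rho=\min\{\sigma,\sigma-\lambda_{\max}(Q)\}$,
and $\nabla h$ is Lipschitz continuous on $\RR^n$, with constant
$L=\|\sigma\Id-Q\|$.

The following lemma takes the place of both results of Luo and Tseng. We write
$H^\dagger$ for the Moore--Penrose inverse of a matrix $H$; all we need is that
$HH^\dagger w=w$ for every $w$ in the range of $H$. The sequence in the lemma may
be unbounded.

\begin{lemma}\label{lem:key}
Let $P$ be the orthogonal projector onto a linear subspace $V\subseteq\RR^n$, and
put $H:=PQP$. Let $\{z_j\}$ be a sequence in a translate of $V$ such that
$w_j:=P\nabla\phi(z_j)\to0$ and $\phi(z_j)\to c\in\RR$. Then
$$\phi(z_j)-c=\tfrac12\ip{H^\dagger w_j,w_j}\quad\text{for every }j.$$
\end{lemma}
\begin{proof}
Since $z_j-z_l\in V$, we have $w_j-w_l=H(z_j-z_l)$. The range of $H$ is closed, so
letting $l\to\infty$ shows that it contains $w_j$. Thus $w_j=HH^\dagger w_j$ for
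every $j$. As $\phi$ is quadratic and $H$ is symmetric,
\begin{align*}
\phi(z_j)-\phi(z_l)
&=\tfrac12\ip{\nabla\phi(z_j)+\nabla\phi(z_l),\,z_j-z_l}\\
&=\tfrac12\ip{w_j+w_l,\,z_j-z_l}
=\tfrac12\ip{H^\dagger(w_j+w_l),\,w_j-w_l}.
\end{align*}
Now let $l\to\infty$.
\end{proof}

For $J\subseteq\{1,\ldots,p\}$, let $P_J$ be the orthogonal projector onto
$$V_J:=\{d\in\RR^n:\ip{a_i,d}=0\text{ for all }i\in J\}.$$
The next theorem contains \cite[Theorem~4.1]{ACV}, since $\phi$ is bounded below
on $\Fc$ whenever \eqref{eq:PQ} has a solution.

\begin{theorem}\label{thm:linear}
Suppose that the objective of \eqref{eq:PQ} is bounded below on $\Fc$. Let
$\phi=g-h$ be the decomposition \eqref{eq:split}, or any other that satisfies
Assumption~\ref{as:1} and has $\nabla h$ Lipschitz on $\RR^n$ with constant $L$.
Fix $\kappa>0$ such that
$$\kappa\geq\frac{L^2}{2}\max_J\bigl\|(P_JQP_J)^\dagger\bigr\|,
\quad\text{and put}\quad\eta:=\sqrt{\frac{\kappa}{\kappa+\rho}}\in{]0,1[}.$$
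Then, from any $x_0\in\Fc$, either Algorithm~\ref{alg} stops at a KKT point of
\eqref{eq:PQ}, or there are a KKT point $\overline x$ and a constant $C>0$ such
that
$$\|x_k-\overline x\|\leq C\eta^k\quad\text{for all large }k.$$
\end{theorem}
\begin{proof}
Both $h$ and $g=\phi+h$ are of class $C^1$ on $\RR^n$, so Assumption~\ref{as:2}
holds and Theorem~\ref{thm:general} applies. We may therefore assume that the
algorithm does not stop. Then $d_k\to0$, the gaps $r_k:=\phi(x_k)-\bar\phi$
decrease to $0$, and $\phi(y_k)\to\bar\phi$ by \eqref{eq:descent}.

If $I(y_k)=J$, then \eqref{eq:incl} and (F3) show that
$\nabla h(x_k)-\nabla g(y_k)$ is a linear combination of the vectors $a_i$ with
$i\in J$, all of which $P_J$ maps to zero. Hence
\begin{equation}\label{eq:grad}
\|P_J\nabla\phi(y_k)\|
=\bigl\|P_J\bigl(\nabla h(x_k)-\nabla h(y_k)\bigr)\bigr\|\leq L\|d_k\|.
\end{equation}
Partition the indices into the classes $K_J:=\{k:I(y_k)=J\}$. There are finitely
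many classes, so there is $k_0$ such that every $k\geq k_0$ belongs to an infinite
one. If $K_J$ is infinite, the subsequence $\{y_k\}_{k\in K_J}$ lies in a translate
of $V_J$ and, by \eqref{eq:grad}, satisfies the hypotheses of Lemma~\ref{lem:key}
with $c=\bar\phi$. The lemma and \eqref{eq:grad} thus give
\begin{equation}\label{eq:gap}
\phi(y_k)-\bar\phi\leq\kappa\|d_k\|^2\quad\text{for all }k\geq k_0.
\end{equation}

The rest is the usual passage from such an estimate to a linear rate, as in
\cite{LT92,Tuan15,ACV}. For $k\geq k_0$, \eqref{eq:descent} and \eqref{eq:gap}
yield
$$r_{k+1}\leq\kappa\|d_k\|^2\leq\frac\kappa\rho\,(r_k-r_{k+1}),
\quad\text{so that}\quad r_{k+1}\leq\eta^2r_k.$$
By \eqref{eq:step}, it follows that
$\|x_{k+1}-x_k\|\leq\sqrt{Mr_k}\leq\sqrt{Mr_{k_0}}\,\eta^{k-k_0}$. Summing this
geometric series, we see that $\{x_k\}$ has a limit $\overline x$, with
$$\|x_k-\overline x\|\leq\frac{\sqrt{Mr_{k_0}}}{1-\eta}\,\eta^{k-k_0}
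\quad\text{for all }k\geq k_0.$$
Since $u_k=\nabla h(x_k)\to\nabla h(\overline x)$, Theorem~\ref{thm:general}(ii)
shows that $\overline x$ is a KKT point.
\end{proof}

\begin{remark}
In \cite{ACV}, the counterpart of \eqref{eq:gap} is obtained by comparing each
iterate with a nearest KKT point. One must then bound the distance to that point,
show that these points eventually stay in one connected component of the KKT set,
and identify the value of $\phi$ on that component with $\bar\phi$. In effect,
Lemma~\ref{lem:key} compares $z_j$ with $z_j-H^\dagger w_j$, a stationary point of
$\phi$ on an affine subspace. This point need not be feasible, and its multipliers
may have either sign. For this reason only linear equations occur, and no estimate
for systems of inequalities, such as Hoffman's bound, is needed. Nor does the
active set have to become constant: the number $c$ is the same for all infinite
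classes, because $\{\phi(y_k)\}$ converges.
\end{remark}

\section{Concluding remarks}\label{sec:concl}
We have derived both convergence theorems of \cite{ACV} from three textbook facts
of convex analysis and the identity of Lemma~\ref{lem:key}. As no Slater point is
required, linear equality constraints are covered as well. Taking $\lambda_k=0$ in
Theorem~\ref{thm:linear} gives the linear convergence of DCA with the
decomposition \eqref{eq:split}, due to Tuan \cite{Tuan15}. Taking instead
$\lambda_k=0$ and $h=\frac\sigma2\|\cdot\|^2$, with
$\sigma>\max\{0,-\lambda_{\min}(Q)\}$, gives that of the proximal scheme, due to
Cuong, Lim and Yen \cite{CLY18}. For \eqref{eq:split}, the rate $\eta$ is expressed
through $Q$, $\sigma$ and the vectors $a_i$ alone. We do not claim that it is
sharp, and the proof, like the original one, gives no bound on the index from
which the contraction holds.

\end{document}
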